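\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{condition}[theorem]{Condition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\aaa}{\mathsf{a}}
\newcommand{\bbb}{\mathsf{b}}
\newcommand{\eee}{\mathsf{e}}
\begin{document}

\title{A note on continuous smoothing in the policy iteration algorithm for discounted Markov decision processes: the threshold $(\sqrt5-1)/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Policy iteration remains well defined under weakly continuous transitions if each policy cost is replaced by its lower semicontinuous envelope. For bounded costs it then converges for every discount factor $\alpha$. This note asks whether a continuous function can take the place of the envelope, in models with compact spaces and continuous data. At iteration $n$, a smoothing scheme returns a continuous function whose value at each state lies between the infimum and the supremum of the policy cost on a ball of prescribed radius $h_n\downarrow0$. The scheme is deterministic. It may use the whole past of the algorithm, but it has no other access to the transition law. It is shown that every compact metric state space admits a scheme that converges in all models if and only if $\alpha<(\sqrt5-1)/2$. Above this value, for every scheme with $\sum h_n\leq1/200$ and every tie-breaking rule, there is a model on $[0,1]$ with countably many actions in which the error equals one on $[1/2,1]$ at every iteration. Knowing the transition law does not help if the smoothed functions must have prescribed Lipschitz constants, however large.
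\end{abstract}

\section{Introduction}

The policy iteration (PI) algorithm \cite{Howard} alternates between computing the cost of a stationary policy and choosing a policy that is greedy for this cost. On a general state space the second operation is problematic. The cost of a Borel policy can be discontinuous even if all the data of the model are continuous, and then a greedy Borel policy need not exist. Yu and Bertsekas \cite{YB} discuss this difficulty and avoid it by mixing policy and value iteration. For deterministic systems, Granzotto et al.\ \cite{Gran} give an example in which the minimum is not attained, and they repair the algorithm by regularizing the sets of minimizers. Vega-Amaya and Luque-V\'asquez \cite{VL} insert a smoothing step that replaces the cost by its lower semicontinuous envelope. For bounded costs, each iteration of their algorithm multiplies the uniform error by at most the discount factor $\alpha$.

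The envelope is in general still discontinuous, and one would prefer a continuous function. Moving averages, interpolation on a grid and Lipschitz envelopes all provide one, and they all make the improvement step well defined. When the optimal value function is continuous, it is natural to expect that any of them will do, provided that the smoothing radius tends to zero fast enough. For value iteration this is true and elementary, by the nonexpansiveness argument used for averagers \cite{Gordon}. This note shows that it is false for PI, and determines the discount factors for which some continuous smoothing succeeds.

The smoothing rules considered here must return a continuous function that stays within the local range of the policy cost, at prescribed radii $h_n\downarrow0$. They are deterministic, and they see the transition law only through the past iterations. They may be nonlinear and adaptive, and their outputs may be arbitrarily steep. The models have compact spaces and continuous data. Put
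\[
\alpha_*:=\frac{\sqrt5-1}{2}=0.618\ldots
\]
For $\alpha<1/2$ every rule gives convergence, whereas the lower Lipschitz envelope can fail for each $\alpha>1/2$. For $\alpha<\alpha_*$ a clipped combination of the two Lipschitz envelopes converges in every model (Theorem \ref{below}). Its one-step error factor is $\alpha/(1-\alpha^2)$, and no rule has a smaller one (Proposition \ref{onestep}). The main result, Theorem \ref{above}, concerns $\alpha>\alpha_*$ and radii with $\sum h_n\leq1/200$. It states that every rule, with every way of breaking ties, fails in some model on $[0,1]$ with countably many actions. In this model the optimal value function is zero, while the cost of every policy generated equals one on half of the state space. At $\alpha=\alpha_*$ the same happens for a suitable choice among tied actions, which completes the characterization (Corollary \ref{iff}). Thus, for $\alpha\geq\alpha_*$, the smoothing step of \cite{VL} cannot be improved from lower semicontinuity to continuity by any such rule.

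That errors of evaluation can make PI oscillate is well known. Bertsekas and Tsitsiklis \cite[Section 6.2]{BT} bound the resulting loss, and show that their bound is tight by letting an error travel along a chain of states. The idea of a front that advances one place per iteration is borrowed from that example. Russo \cite{Russo} and Young and Sutton \cite{YS} give examples with aggregated states in which PI cycles or settles on the worst policy. In these works either the errors are chosen adversarially, or the approximation architecture and the fitting rule are fixed. Here the errors are chosen by the designer of the algorithm, the resolution may increase at any speed, and the optimal value function is reproduced exactly.

\section{Markov decision model}

Let $(X,A,\{A(x):x\in X\},Q,C)$ be a Markov decision model with state space $X$, action space $A$, admissible actions $A(x)$, transition law $Q$ and one-step cost $C$. Fix a discount factor $\alpha\in(0,1)$. The model is called \emph{continuous} if it satisfies the following condition.

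\begin{condition}\label{cont}
(a) $(X,d)$ and $A$ are compact metric spaces;

(b) $x\mapsto A(x)$ is continuous, with nonempty compact values;

(c) $C$ is continuous, and so is $Qu(x,a):=\int_Xu(y)Q(dy|x,a)$ for each continuous function $u$ on $X$.
\end{condition}

A \emph{policy} will always be a Borel function $f:X\to A$ with $f(x)\in A(x)$. Its expected discounted cost is $V_f$, and the optimal value function is $V_*$. The supremum norm is denoted by $\|\cdot\|$. For a bounded Borel function $u$ put $Q_fu(x):=Qu(x,f(x))$ and
\begin{gather*}
Lu(x,a):=C(x,a)+\alpha Qu(x,a),\\
T_fu(x):=Lu(x,f(x)),\qquad Tu(x):=\inf_{a\in A(x)}Lu(x,a).
\end{gather*}
The number $Lu(x,a)$ is the \emph{score} of action $a$ at $x$. A policy $f$ is \emph{greedy} for $u$ if $T_fu=Tu$.

The following facts about continuous models are standard; see \cite[Section 8.5]{HL99} and Berge's maximum theorem. The operators $T$ and $T_f$ are monotone $\alpha$-contractions on the continuous functions and on the bounded Borel functions, respectively. Their fixed points are $V_*$ and $V_f$, and $V_f\geq V_*$. Every continuous function has a greedy policy. Since $V_*$ is continuous,
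\[
\omega(h):=\max\{|V_*(x)-V_*(y)|:d(x,y)\leq h\}\to0\quad\text{as }h\to0.
\]

\begin{remark}\rm
According to \cite[Theorem 4.5(c)]{VL}, in a continuous model some greedy policy has a continuous cost, so that no further smoothing would be needed. That assertion is not correct as stated. Take $X=[0,1]$, $A(x)=\{0,1\}$ and $C(x,a)=a(1-2x)$, and let the next state be $a$. The policy $f_0\equiv0$ has cost zero. Every policy that is greedy for this cost uses $0$ on $[0,1/2)$ and $1$ on $(1/2,1]$. Its cost is $0$ on the first interval and $1-2x-\alpha/(1-\alpha)$ on the second, so it jumps at $1/2$. The convergence results \cite[Theorem 4.2 and Corollary 4.3]{VL} are not affected.
\end{remark}

\section{Smoothing schemes and preliminary results}

Let $B_h(x)$ be the closed ball of radius $h$ about $x$. An \emph{$h$-smoothing} of a bounded function $v$ is a continuous function $u$ such that
\[
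\inf_{y\in B_h(x)}v(y)\leq u(x)\leq\sup_{y\in B_h(x)}v(y)\qquad\forall x\in X.
\]
On an interval, examples are moving averages over windows of radius $h$ and piecewise linear interpolants of mesh at most $h$. On any $X$, put $\lambda:=(\sup v-\inf v)/h$ and consider the Lipschitz envelopes
\begin{equation}\label{env}
\underline v(x):=\inf_{y}[v(y)+\lambda d(x,y)],\qquad
\overline v(x):=\sup_{y}[v(y)-\lambda d(x,y)].
\end{equation}
They are $\lambda$-Lipschitz and satisfy $\underline v\leq v\leq\overline v$. Both are $h$-smoothings of $v$, since a point $y\notin B_h(x)$ never does better than $y=x$ in (\ref{env}).

Fix positive radii $h_0\geq h_1\geq\cdots$ that tend to zero. A \emph{run} of the algorithm is a sequence $(f_n,v_n,u_n)$ obtained as follows.

\begin{description}
\item[Initial step.] A policy $f_0$ is given, and $n=0$.
\item[Evaluation step.] Compute $v_n:=V_{f_n}$.
\item[Smoothing step.] Choose an $h_n$-smoothing $u_n$ of $v_n$.
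\item[Improvement step.] Choose a policy $f_{n+1}$ that is greedy for $u_n$. Increase $n$ by one and return to the evaluation step.
\end{description}

A \emph{smoothing scheme} is a deterministic rule that chooses $u_n$ as a function of the \emph{record}
\[
(f_0,v_0,u_0,Lu_0,\ \ldots,\ f_{n-1},v_{n-1},u_{n-1},Lu_{n-1},\ f_n,v_n).
\]
The rule may depend on $\alpha$, on the radii and on all the data of the model except $Q$. A \emph{tie-breaking rule} chooses $f_{n+1}$ deterministically from the same information, from $u_n$ and $Lu_n$, and from the costs $V_f$ of all the policies $f$ that are greedy for $u_n$. It may, for instance, take the best greedy policy whenever there is one.

The first lemma collects estimates of a familiar type; compare \cite[Section 6.2]{BT}.

\begin{lemma}\label{basic}
Suppose that Condition \ref{cont} holds. Let $f$ be greedy for a continuous function $u$. Then:

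(a) $V_f\leq Tu+\frac{\alpha}{1-\alpha}\sup(Tu-u)$;

(b) $\|V_f-V_*\|\leq\frac{2}{1-\alpha}\|V_f-u\|$;

(c) if $u$ is an $h$-smoothing of a policy cost $v$, and $E:=\|v-V_*\|$, then
\begin{equation}\label{range}
V_*-\omega(h)\leq u\leq V_*+E+\omega(h)
\end{equation}
and $\|V_f-V_*\|\leq\frac{\alpha}{1-\alpha}(E+2\omega(h))$.
\end{lemma}

\begin{proof}
Since $T_fu=Tu$, one has
\[
Tu-u=(V_f-u)-\alpha Q_f(V_f-u).
\]
Thus $V_f=Tu+\sum_{k\geq1}\alpha^kQ_f^k(Tu-u)$, which gives (a). The same identity gives
\[
\|u-V_*\|\leq\frac{\|Tu-u\|}{1-\alpha}\leq\frac{1+\alpha}{1-\alpha}\|V_f-u\|,
\]
and (b) follows from the triangle inequality. The bounds (\ref{range}) follow from $V_*\leq v\leq V_*+E$. They imply $Tu\leq V_*+\alpha(E+\omega(h))$ and $Tu-u\leq\alpha(E+\omega(h))+\omega(h)$. Substituting these in (a) proves (c).
\end{proof}

\begin{corollary}
If $\alpha<1/2$, then $\|v_n-V_*\|\to0$ along every run in every continuous model.
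\end{corollary}

\begin{remark}\rm
The constant $1/2$ cannot be increased, even for the scheme closest to that of \cite{VL}. Let $\alpha>1/2$, $X=[0,1]$, $\sum h_n\leq1/200$, and
\[
u_n(x)=\inf_y\,[v_n(y)+|x-y|/h_n].
\]
Take points $w_n,w_n'$ and intervals $I_n=[t_n-h_n,t_n+h_n]$ in the order $0=w_0<w_0'<I_0<w_1<\cdots$, with $w_n'-w_n<(2-1/\alpha)h_n$. There are two actions, and $C(x,a)=(1-\alpha)a$ for $a=0,1$. Hence $V_*=0$ and $0\leq v_n\leq1$, so $u_n$ is an $h_n$-smoothing of $v_n$.

Both actions fix each $w_n$ and each point of $[\lim t_n,1]$. On $\{w_n'\}\cup I_n$, action $0$ leads to $t_{n-1}$, where $t_{-1}:=t_0$, and action $1$ leads to $w_n'$. The next state is affine in $x$ on the remaining gaps. This is a continuous model.

Let $f_0$ use action $1$ exactly on $\{w_0'\}\cup I_0$. Then $v_0=1$ on $I_0$. All the policies of the run use action $0$ at each $w_k$, so $v_n(w_k)=0$. If $v_n=1$ on $I_n$, then $u_n(t_n)=1$ and $u_n(w_{n+1}')<2-1/\alpha$. Action $1$ is therefore the only minimizer on $\{w_{n+1}'\}\cup I_{n+1}$, and $v_{n+1}=1$ on $I_{n+1}$. Thus $\|v_n-V_*\|=1$ for all $n$.
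\end{remark}

\section{The policy iteration algorithm below the threshold}

Put
\[
\kappa:=\frac{\alpha}{1+\alpha},\qquad q:=\frac{\alpha}{1-\alpha^2}.
\]
Note that $q<1$ if and only if $\alpha<\alpha_*$. For $\rho\geq0$ define, with the envelopes (\ref{env}),
\[
S_{h,\rho}v:=\min\{\overline v,\ \underline v+\rho\}.
\]
This function is $\lambda$-Lipschitz and lies between $\underline v$ and $\overline v$, so it is an $h$-smoothing of $v$. It never exceeds $v$ by more than $\rho$, and it falls below $v$ only where $v$ exceeds $\underline v$ by more than $\rho$.

\begin{lemma}\label{clip}
Suppose that Condition \ref{cont} holds. Let $v=V_g$ be a policy cost with $\|v-V_*\|\leq B+\xi$, where $B,\xi\geq0$. If $f$ is greedy for $u:=S_{h,\kappa B}v$, then
\[
\|V_f-V_*\|\leq qB+\frac{\alpha}{1-\alpha}(\xi+2\omega(h)).
\]
\end{lemma}

\begin{proof}
Write $\omega=\omega(h)$. By (\ref{range}), and because $u\leq v+\kappa B$,
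\[
Tu\leq V_*+\alpha(B+\xi+\omega),\qquad Tu\leq T_g(v+\kappa B)=v+\alpha\kappa B.
\]
Where $u\geq v$, the second inequality gives $Tu-u\leq\alpha\kappa B$. Where $u<v$, one has $u=\underline v+\kappa B\geq V_*-\omega+\kappa B$, and the first inequality gives
\[
Tu-u\leq(\alpha-\kappa)B+\alpha(\xi+\omega)+\omega.
\]
Since $\alpha-\kappa=\alpha\kappa$, this last bound holds everywhere. By Lemma \ref{basic}(a),
\[
0\leq V_f-V_*\leq\alpha(B+\xi+\omega)+\frac{\alpha}{1-\alpha}\bigl[\alpha\kappa B+\alpha(\xi+\omega)+\omega\bigr].
\]
The coefficient of $B$ is $\alpha+\alpha^3/(1-\alpha^2)=q$, and the other terms add up as stated.
\end{proof}

\begin{theorem}\label{below}
Suppose that $\alpha<\alpha_*$ and that Condition \ref{cont} holds.

(a) Given bounds $B_0\geq\|v_0-V_*\|$ and $\omega_n\geq\omega(h_n)$, put
\[
u_n=S_{h_n,\kappa B_n}v_n,\qquad B_{n+1}=qB_n+\frac{2\alpha}{1-\alpha}\omega_n.
\]
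Then $\|v_n-V_*\|\leq B_n$ for all $n$.

(b) There is a smoothing scheme, depending only on $\alpha$, $(X,d)$ and the radii, such that $\|v_n-V_*\|\to0$ for every initial policy and every choice of greedy policies. The error tends to zero geometrically if $\omega(h_n)$ does.
\end{theorem}

\begin{proof}
Part (a) is Lemma \ref{clip} with $\xi=0$. For part (b), the bound on the error is estimated from the record. Put $E_n:=\|v_n-V_*\|$, $\omega_n:=\omega(h_n)$ and
\[
\widehat E_{n+1}:=\frac{2}{1-\alpha}\|v_{n+1}-u_n\|,\qquad K:=\frac{2}{(1-\alpha)^2}.
\]
By (\ref{range}), $\|v_{n+1}-u_n\|\leq E_{n+1}+E_n+\omega_n$. Hence Lemma \ref{basic}(b) and (c) give
\begin{equation}\label{est}
E_{n+1}\leq\widehat E_{n+1}\leq K(E_n+2\omega_n).
\end{equation}
Choose $N\geq1$ with $Kq^{N-1}\leq1/2$. Let $u_0:=S_{h_0,0}v_0$. For $k\in\{1,1+N,1+2N,\ldots\}$ and $0\leq j<N$ let
\[
u_{k+j}:=S_{h_{k+j},\,\kappa q^j\widehat E_k}\,v_{k+j}.
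\]
The sequence $\omega_n$ is nonincreasing. Therefore (\ref{est}) and Lemma \ref{clip} show, by induction on $j$, that $E_{k+j}\leq q^j\widehat E_k+\xi_j$, where $\xi_0=0$ and $\xi_{j+1}=\frac{\alpha}{1-\alpha}(\xi_j+2\omega_k)$. Thus
\[
E_{k+j}\leq q^j\widehat E_k+K'\omega_k,\qquad0\leq j<N,
\]
with $K'$ depending only on $\alpha$. Another application of (\ref{est}) yields
\[
\widehat E_{k+N}\leq\tfrac12\widehat E_k+K(K'+2)\omega_k.
\]
Both assertions follow from the last two inequalities.
\end{proof}

When $V_*=0$, Lemma \ref{clip} says that $\|v_0\|\leq1$ implies $\|v_1\|\leq q$. The next result shows that no scheme guarantees a smaller factor.

\begin{proposition}\label{onestep}
Let $\alpha\in(0,1)$, $X=[0,1]$, $h_0\leq1/6$ and $0<q'<q$. For every smoothing scheme there are a continuous deterministic model with four actions and an initial policy such that $V_*=0$, $\|v_0\|=1$ and $\|v_1\|\geq q'$, however ties are broken.
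\end{proposition}

\begin{proof}
Put $c=(1-\alpha)q'<\kappa$ and take $e\in(c,\kappa)$. Let $s=1/3$ and $y=s+\delta$, with $0<\delta<1/6$. Actions $0,1,2,3$ cost $0,c,e,1$, respectively, so $V_*=0$. Action $0$ sends $[0,s]$ to $0$ and $[y,1]$ to $1$, and is affine in between. Action $1$ always leads to $y$, and actions $2$ and $3$ always lead to $s$.

Let $f_0$ equal $0$, $2$ and $3$ on $[0,1/3]$, $(1/3,2/3)$ and $[2/3,1]$, respectively. Then $v_0$ equals $0$, $e$ and $1$ on these intervals. The record, and hence $u_0$, does not depend on $\delta$. So $\delta$ can be chosen with $\alpha[u_0(y)-u_0(s)]<e-c$. At $y$, action $1$ then has a smaller score than actions $2$ and $3$. It also beats action $0$, because
\[
c+\alpha u_0(y)\leq c+\alpha e<(1+\alpha)\kappa=\alpha=\alpha u_0(1).
\]
Therefore $v_1(y)=c/(1-\alpha)=q'$.
\end{proof}

\section{The policy iteration algorithm above the threshold}

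The last example starts from a policy chosen for the purpose. To prevent convergence, the algorithm itself must create a new jump at every iteration. Moreover, the behavior of the model near that jump must stay hidden until the scheme has chosen its smoothing. The following construction achieves both.

\begin{condition}\label{large}
$\alpha>\alpha_*$, $X=[0,1]$ with the usual metric, and $\sum_{n\geq0}h_n\leq1/200$.
\end{condition}

\noindent\textbf{Constants.} Since $\alpha^2+\alpha>1$, one has $1-\alpha^2<1/(1+\alpha)<\alpha$. Fix $\ell$ with $1-\alpha^2<\ell<1/(1+\alpha)$, and put $c:=1-\alpha$ and $m:=\alpha\ell$. Then
\[
c+\alpha c<\ell<c+\alpha m<\frac1{1+\alpha}<\alpha.
\]
So there is a strictly decreasing sequence $e_n\to c$ such that, for all $n\geq0$,
\begin{equation}\label{chain}
c+\alpha e_n<\ell<c+\alpha m<e_n+\alpha m<\alpha<c+\alpha^2.
\end{equation}
The last inequality is just $(1-\alpha)^2>0$. In particular, $c<e_n<m<\ell<\alpha$.

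\medskip\noindent\textbf{States.} Put $r_n:=2h_{n-1}$, with $h_{-1}:=h_0$, so that $\sum r_n\leq1/50$. There are three \emph{zones}. Starting at the left end of each zone, place closed intervals in the order
\[
\begin{array}{ll}
Z_0,J_0,Z_1,J_1,\ldots&\text{in }[0,\,0.15],\\
O_0,P_0,O_1,P_1,\ldots&\text{in }[0.2,\,0.35],\\
G_0,G_1,\ldots&\text{in }[0.4,\,1].
\end{array}
\]
Each interval with index $n$ has length $2r_n$ and is followed by a gap of length $r_n$. The centers of $Z_n,J_n,O_n,P_n,G_n$ are $z_n,s_n,o_n,p_n,g_n$. In the three zones the intervals accumulate at points $z_\infty\leq0.12$, $p_\infty\leq0.32$ and $g_\infty\leq0.46$. The remaining parts
\[
Z_\infty:=[z_\infty,0.15],\qquad P_\infty:=[p_\infty,0.35],\qquad G_\infty:=[g_\infty,1]
\]
are longer than $h_0$. If $I$ is one of the intervals, $I^{\to}$ denotes the segment from the left end of $I$ to the right end of its zone, gaps included. The open halves of $J_n$ are $J_n^-:=(s_n-r_n,s_n)$ and $J_n^+:=(s_n,s_n+r_n)$.

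The model depends on a sequence $\delta=(\delta_n)$ with $0<\delta_n\leq r_n/2$. Put
\[
s_n^\pm:=s_n\pm\delta_n,\qquad y_{2n}:=z_n,\qquad y_{2n+1}:=s_n^+,\qquad y_\infty:=z_\infty.
\]

\noindent\textbf{Actions.} There are three isolated actions $\aaa,\bbb,\eee$, and \emph{numbered} actions $i\in\{0,1,\ldots,\infty\}$, topologized so that $i\to\infty$. All actions are admissible everywhere. Every numbered action costs $c$. In the next table, a pair gives the cost and the next state, and the last column gives the next state.
\[
\begin{array}{c|c|c|c}
\text{state in}&\aaa\text{ and }\bbb&\eee&i\\ \hline
G_n&(0,\ g_{n-1})&(0,\ g_{n-1})&y_i\\
O_n&(0,\ g_{n-1})&((1-\alpha)\ell,\ p_\infty)&y_\infty\\
P_n&(0,\ g_\infty)&((1-\alpha)\ell,\ p_\infty)&y_i\text{ if }i\geq2n-2,\text{ else }y_\infty\\
Z_n&(0,\ p_{n-1})&(e_n,\ s_n^-)&z_n\\
J_n&\text{see below}&(e_n,\ s_n^+)&s_n^+
\end{array}
\]
Here $g_{-1}:=g_0$ and $p_{-1}:=p_0$. The rows for $G_n$, $P_n$ and $Z_n$ include $n=\infty$, with $\infty-1=\infty$, $e_\infty:=c$ and $s_\infty^-:=z_\infty$.

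For $x\in J_n$ let
\[
\psi(x):=r_n\sin\frac{\pi(x-s_n)}{r_n},\qquad
\theta(x):=\min\Bigl\{1,\max\Bigl\{0,\frac{x-s_n}{\delta_n}\Bigr\}\Bigr\}.
\]
Action $\aaa$ costs $\max\{\psi(x),0\}$. It leads to $p_n$ with probability $\theta(x)$, and to $o_n$ otherwise. Action $\bbb$ costs $\max\{-\psi(x),0\}$ and leads to $p_n$. Thus $\aaa$ is the only free action on $J_n^-$, and $\bbb$ is the only free action on $J_n^+$. At $s_n^+$ both lead to $p_n$.

On each gap, including the two gaps between zones, $C(x,a)$ and $Q(\cdot|x,a)$ are the affine interpolations in $x$ of their values at the endpoints. Scores are therefore affine on each gap. Denote this model by $\mathcal M(\delta)$.

\medskip
The mechanism is as follows. At iteration $n$ the policy cost drops to zero on $G_n$. At the same time it drops on $O_n$ and rises on $P_n$, starting from the common level $\ell$. This opens a jump at $s_n$, and a continuous function takes almost the same value on its two sides. If this value is low, the state $s_n^+$ looks cheap, and the next policy pays to stay there. If it is high, the way from $z_n$ to $s_n^-$ looks expensive, and the next policy pays to stay at $z_n$. In both cases there is a state that looks cheap but has cost one, and all of $G_\infty$ is sent to such a state.

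To make this precise, say that a policy $f$ is \emph{of stage $n$} if $v=V_f$ has the following properties:
\begin{itemize}
\item[(i)] $v=0$ on $G_0,\ldots,G_n$, and $v=1$ on $G_{n+1}^\to$;
\item[(ii)] $v=1$ on $P_0,\ldots,P_n$, and $v=\ell$ on $O_{n+1}^\to$;
\item[(iii)] $v\geq e_k$ on $Z_k$ for $k<n$, $v=e_n$ on $Z_n$, $v=\alpha$ on $Z_{n+1}$, and $v=m$ on $J_{n+1}^\to$;
\item[(iv)] $v=0$ on $J_n^-$, $v$ is constant on $J_n^+$, and $f$ does not use $\aaa$ on $J_n^+$.
\end{itemize}
Let $f_0$ use the numbered action $1$ on $J_0^+\cup P_0\cup G_1^\to$, action $\eee$ on $Z_0\cup O_1^\to$, action $\bbb$ on $J_k^+$ for all $k\geq1$, and action $\aaa$ elsewhere. This policy does not depend on $\delta$.

\begin{lemma}\label{model}
Suppose that Condition \ref{large} holds. Then $\mathcal M(\delta)$ is a continuous model with $0\leq C\leq1$ and $V_*=0$, and $f_0$ is of stage $0$.
\end{lemma}

\begin{proof}
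Let $\varphi$ be continuous on $X$. Since $y_i\to y_\infty$, the functions $C(x,\cdot)$ and $Q\varphi(x,\cdot)$ are continuous on $A$. They depend continuously on $x$, in the supremum norm, on each interval and on the closure of each gap. It remains to check the limits from the left at $z_\infty$, $p_\infty$ and $g_\infty$.

On $Z_n$ and $J_n$, actions $\aaa$ and $\bbb$ cost at most $r_n$ and lead to points that tend to $p_\infty$. The other actions have costs that tend to $c$ and lead to points that tend to $z_\infty$. On $O_n$ and $P_n$, all numbered actions lead into $[z_{n-1},z_\infty]$ for $n\geq1$. The remaining entries for $O_n$, $P_n$ and $G_n$ are independent of $n$ or involve only $g_{n-1}\to g_\infty$. This proves continuity. At every state $\aaa$ or $\bbb$ is free, so $V_*=0$.

Under $f_0$ the states $s_0^+$, $g_0$ and $p_\infty$ are absorbing, with discounted costs $1$, $0$ and $\ell$. Hence $V_{f_0}=1$ on $J_0^+\cup P_0\cup G_1^\to$, $V_{f_0}=0$ on $G_0\cup O_0\cup J_0^-$, and $V_{f_0}=\ell$ on $O_1^\to$. It follows that $V_{f_0}$ equals $e_0$ on $Z_0$, $\alpha$ on $Z_1$, and $m$ on $J_1^\to$.
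\end{proof}

Let $u$ be an $h_n$-smoothing of the cost of a policy of stage $n$. Then $u\geq0$. Recall that $r_k\geq2h_n$ for $k\leq n+1$, and that $Z_\infty,P_\infty,G_\infty$ are longer than $h_n$. So the ball of radius $h_n$ about each point listed below lies in the corresponding set of (i)--(iii), and
\begin{equation}\label{read}
\begin{array}{ll}
u(g_k)=0,\quad u(p_k)=1&(k\leq n),\\
u(g_k)=1,\quad u(p_k)=\ell&(n<k\leq\infty),\\
u(o_k)=\ell,\quad u=m\text{ on }[s_k-r_k/2,\,s_k+r_k/2]\quad&(n<k<\infty),\\
u(z_k)\geq e_k&(k<n),\\
u(z_n)=e_n,\quad u(z_{n+1})=\alpha,\quad u(z_k)=m&(n+1<k\leq\infty).
\end{array}
\end{equation}

\begin{lemma}\label{key}
Suppose that Condition \ref{large} holds. In $\mathcal M(\delta)$, let $u$ be an $h_n$-smoothing of the cost of a policy of stage $n$, and assume that
\begin{equation}\label{star}
\alpha\,[u(s_n^+)-u(s_n^-)]<e_n-c.
\end{equation}
Then every policy that is greedy for $u$ is of stage $n+1$.
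\end{lemma}

\begin{proof}
Let $f$ be greedy for $u$ and put $w:=V_f$. All scores below are computed from (\ref{read}) and compared by means of (\ref{chain}).

\smallskip\emph{Step 1.} Let $Y\subset\{y_0,y_1,\ldots,y_\infty\}$ contain $z_n$ and $s_n^+$, and let $y$ minimize $u$ on $Y$. The claim is that $u(y)\leq e_n$ and $w(y)=1$.

First, $u(y)\leq u(z_n)=e_n$. Since $u(z_k)>e_n$ for $k<n$, and $u(y_i)\geq m>e_n$ for $i\geq2n+2$, either $y=z_n$ or $y=s_k^+$ with $k\leq n$. In both cases the numbered actions lead from $y$ to $y$, with score
\[
c+\alpha u(y)\leq c+\alpha e_n<\alpha.
\]
Actions $\aaa$ and $\bbb$ lead to some $p_j$ with $j\leq n$, so their scores are at least $\alpha$. If $y=s_k^+$, the score of $\eee$ is $e_k+\alpha u(y)>c+\alpha u(y)$. If $y=z_n$, then by (\ref{star}) and the choice of $y$, the score of $\eee$ is
\[
e_n+\alpha u(s_n^-)>c+\alpha u(s_n^+)\geq c+\alpha u(y).
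\]
Thus $f(y)$ is a numbered action, and $w(y)=c/(1-\alpha)=1$.

\smallskip\emph{Step 2.} Let $x$ belong to $G_{n+2}^\to$, or to $P_k$ with $k\leq n+1$. The destinations of the numbered actions at $x$ form a set $Y$ as in Step 1. So the least score of these actions is at most $c+\alpha e_n<\ell$. The other actions have score $\alpha$ or $\ell$. Hence $f$ moves from $x$ to a minimizer of $u$ on $Y$, and $w(x)=c+\alpha=1$.

\smallskip\emph{Step 3.} On $G_0,\ldots,G_{n+1}$ and on $O_{n+1}$, the free actions lead into $\{g_0,\ldots,g_n\}$ and have score $0$. All other actions have positive score. Hence $w=0$ on these intervals.

\smallskip\emph{Step 4.} On $O_{n+2}^\to$, actions $\aaa$ and $\bbb$ have score $\alpha$, and $\eee$ has score $\ell$. The numbered actions lead to points $y_i$ with $i\geq2n+2$, so their scores are at least $c+\alpha m>\ell$. Thus $f=\eee$ on $O_{n+2}^\to$. This set contains $p_\infty$, and so $w=\ell$ on it.

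\smallskip\emph{Step 5.} On $J_{n+1}^\to$, actions $\aaa$ and $\bbb$ lead to points $o_k,p_k$ with $k>n$. The score of each is its cost plus $m$, and one of them is free. The other actions cost at least $c$ and lead to points where $u=m$, so their scores are at least $c+\alpha m>m$. Thus $f$ uses a free action among $\aaa$ and $\bbb$. Steps 2--4 now give the following.
\begin{itemize}
\item On $J_{n+1}^-$, $f=\aaa$ and $w=\alpha w(o_{n+1})=0$.
\item On $J_{n+1}^+$, $f=\bbb$ and $w=\alpha w(p_{n+1})=\alpha$.
\item On $Z_{n+2}$, $w=\alpha w(p_{n+1})=\alpha$.
\item From $J_{n+2}^\to$ the system moves into $O_{n+2}^\to$, so $w=\alpha\ell=m$ there.
\end{itemize}

\emph{Step 6.} On $Z_{n+1}$, actions $\aaa$ and $\bbb$ have score $\alpha$, the numbered actions have score $c+\alpha^2>\alpha$, and $\eee$ has score $e_{n+1}+\alpha m<\alpha$. Thus $w=e_{n+1}+\alpha w(s_{n+1}^-)=e_{n+1}$ on $Z_{n+1}$.

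Finally, let $x\in Z_k$ with $k\leq n$. If $f(x)\in\{\aaa,\bbb\}$, then $w(x)=\alpha>e_k$ by Step 2. If $f(x)=\eee$, then $w(x)\geq e_k$. If $f(x)$ is numbered, then $w(x)=c+\alpha w(z_k)$, which for $x=z_k$ gives $w(z_k)=1$. So $w(z_k)\geq e_k$ in every case, and therefore $c+\alpha w(z_k)\geq e_k$ as well. Hence $w\geq e_k$ on $Z_k$.

This proves (i)--(iv) with $n+1$ in place of $n$.
\end{proof}

The next lemma will show that $\delta_n$ can be chosen after $u_n$.

\begin{lemma}\label{hide}
Suppose that Condition \ref{large} holds. Let $f$ be of stage $n$ in $\mathcal M(\delta)$, with cost $v$.

(a) If $\delta_k'=\delta_k$ for $k<n$, then $f$ has cost $v$ in $\mathcal M(\delta')$ too.

(b) If $\delta_k'=\delta_k$ for $k\leq n$, and $u$ is an $h_n$-smoothing of $v$, then $Lu$ is the same function in both models.
\end{lemma}

\begin{proof}
The one-step cost does not depend on $\delta$, and every measure $Q(\cdot|x,a)$ has finite support. A change of $\delta_k$ affects these measures in only three ways. It moves the atom $s_k^-$ within $J_k^-$. It moves the atom $s_k^+$ within $J_k^+$. And it moves mass between $o_k$ and $p_k$, but only for $x\in J_k^+$ and $a=\aaa$.

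For $k>n$ none of these changes affects $Qv$, by (ii) and (iii), or $Qu$, by (\ref{read}). This proves (b). For $k=n$ none of them affects $Q_fv$, by (iv). Thus $v=T_fv$ holds in $\mathcal M(\delta')$, which proves (a).
\end{proof}

\begin{theorem}\label{above}
Suppose that Condition \ref{large} holds.

(a) For every smoothing scheme and every tie-breaking rule there is a sequence $\delta$ such that, in the continuous model $\mathcal M(\delta)$, the run starting from $f_0$ satisfies
\begin{equation}\label{fail}
v_n(x)-V_*(x)=1\qquad\forall x\in[1/2,1],\ n\geq0.
\end{equation}

(b) For every sequence of positive numbers $\lambda_n$ there is a sequence $\delta$ such that (\ref{fail}) holds along every run in $\mathcal M(\delta)$ that starts from $f_0$ and in which each $u_n$ is $\lambda_n$-Lipschitz. Here the functions $u_n$ and the greedy policies may be chosen with full knowledge of the model.
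\end{theorem}

\begin{proof}
Since $[1/2,1]\subset G_\infty$ and $V_*=0$, it suffices that $f_n$ be of stage $n$ for every $n$.

(a) The numbers $\delta_n$ are chosen recursively. Suppose that $\delta_0,\ldots,\delta_{n-1}$ have been fixed so that the record up to $(f_n,v_n)$ is the same in all the models having these first $n$ parameters, and that $f_n$ is of stage $n$. For $n=0$ this holds by Lemmas \ref{model} and \ref{hide}(a).

The scheme returns the same function $u_n$ in all these models. As $u_n$ is continuous at $s_n$ and $e_n>c$, one can fix $\delta_n$ so that (\ref{star}) holds for $u_n$. Now consider the models having the first $n+1$ parameters just fixed. By Lemma \ref{hide}(b) they share the function $Lu_n$, and hence the set of greedy policies. Each greedy policy is of stage $n+1$ by Lemma \ref{key}. By Lemma \ref{hide}(a), its cost is the same in all these models. The tie-breaking rule therefore selects the same $f_{n+1}$ in all of them, with the same cost $v_{n+1}$. This completes the induction, and the resulting sequence $\delta$ has the required property.

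(b) Choose $\delta_n\leq r_n/2$ with $2\alpha\lambda_n\delta_n<e_n-c$. Then (\ref{star}) holds for every $\lambda_n$-Lipschitz function, and Lemmas \ref{model} and \ref{key} apply.
\end{proof}

In the same models, the algorithm with the lower semicontinuous envelope satisfies $\|v_n-V_*\|\leq\alpha^n\|v_0-V_*\|$ by \cite[Corollary 4.3]{VL}. At the threshold itself the construction survives if ties are resolved unfavorably.

\begin{proposition}\label{critical}
Let $\alpha=\alpha_*$, $X=[0,1]$ and $\sum h_n\leq1/200$. For every smoothing scheme there are a continuous model, an initial policy and a choice of greedy policies for which (\ref{fail}) holds.
\end{proposition}

\begin{proof}
Take $\ell=\alpha$ and $m=e_n=c=\alpha^2$. The first four inequalities in (\ref{chain}) become equalities. Let $\eee$ lead from $Z_n$ to $s_n$ instead of $s_n^-$, and add the requirement $v(s_n)=0$ to (iv). Lemmas \ref{model} and \ref{hide} and formula (\ref{read}) hold with the same proofs.

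Proceed as in the proof of Theorem \ref{above}(a). Given $u=u_n$, choose $\delta_n$ so that $u(s_n^+)\leq c$ if $u(s_n)<c$, and arbitrarily otherwise. It suffices to find one greedy policy $f$ of stage $n+1$.

Let $f$ use a numbered action at each of the points $z_k,s_k^+$, $k\leq n$, at which such an action has least score. At these points $V_f=1$. Let $Y$ be as in Step 1 of Lemma \ref{key}. Then $u(z_n)=c$, and $u\geq c$ on $Y$ except possibly at the points $s_k^+$ with $k\leq n$. There are two cases.
\begin{itemize}
\item If $u\leq c$ at one of these exceptional points of $Y$, let $y$ be one of them with the least value of $u$. At $y$, the numbered actions and $\eee$ have the same score, which is at most $c+\alpha c=\alpha$. The scores of $\aaa$ and $\bbb$ are at least $\alpha$.
\item Otherwise $u(s_n^+)>c$, and so $u(s_n)\geq c$. Let $y=z_n$. At $y$, the numbered actions, $\aaa$ and $\bbb$ have score $\alpha$, and $\eee$ has score $c+\alpha u(s_n)\geq\alpha$.
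\end{itemize}
In both cases $y$ minimizes $u$ on $Y$, $u(y)\leq c$ and $V_f(y)=1$. At the states of Step 2, let $f$ move to this point $y$. This is greedy, since $c+\alpha u(y)\leq\alpha=\ell$.

Let $f=\eee$ on $O_{n+2}^\to$ and on $Z_{n+1}$, and let $f(s_{n+1})=\aaa$. The scores computed in Steps 4--6 show that these choices are greedy. Elsewhere let $f$ agree with any greedy policy. The comparisons in Steps 3 and 5 remain strict. The costs found in Steps 2--6 are therefore unchanged, and $V_f(s_{n+1})=\alpha V_f(o_{n+1})=0$. Thus $f$ is of stage $n+1$.
\end{proof}

\begin{corollary}\label{iff}
For any radii $h_n\downarrow0$ the following statements are equivalent:

(a) $\alpha<(\sqrt5-1)/2$;

(b) on every compact metric space $X$ there is a smoothing scheme such that $v_n\to V_*$ uniformly, for all continuous models, initial policies and choices of greedy policies;

(c) statement (b) holds with pointwise convergence in place of uniform convergence.

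If $\sum h_n\leq1/200$, the equivalence remains true when (b) and (c) are restricted to $X=[0,1]$ with the usual metric.
\end{corollary}

\begin{proof}
Theorem \ref{below} shows that (a) implies (b), and (b) implies (c). Let $\alpha\geq\alpha_*$. If $\sum h_n\leq1/200$, then (c) fails on $[0,1]$ by Theorem \ref{above} and Proposition \ref{critical}.

For general radii put $h_n':=2^{-n}/400$ and
\[
\phi(t):=t+\sup_{n\geq0}h_n\min\{1,t/h_n'\}.
\]
This function is increasing and subadditive, and $\phi(t)\to0$ as $t\to0$ because $h_n\to0$. So $d(x,y):=\phi(|x-y|)$ is a metric on $[0,1]$ that gives the usual topology. Moreover, $d(x,y)\leq h_n$ implies $|x-y|\leq h_n'$. A scheme for $d$ with radii $h_n$ is thus a scheme for the usual metric with radii $h_n'$. Since $\sum h_n'=1/200$, statement (c) fails on $([0,1],d)$.
\end{proof}

\begin{remark}\rm
(a) Theorem \ref{above} restricts either the access to $Q$ or the steepness of $u_n$. These restrictions cannot both be dropped. Given $v=V_g$, let $u$ be the continuous fixed point of the contraction $\varphi\mapsto\max\{\underline v,T\varphi\}$. Iterating from $\underline v$ shows that $\underline v\leq u\leq v$, so $u$ is an $h$-smoothing of $v$. Also $Tu\leq u$. By Lemma \ref{basic}(a), a policy $f$ that is greedy for $u$ satisfies
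\[
V_f\leq Tu\leq V_*+\alpha\|v-V_*\|.
\]
This recovers the rate of \cite{VL} for every $\alpha$, but each smoothing step then requires solving a dynamic programming equation over all states and actions.

(b) Three questions are not settled here. For $\alpha<\alpha_*$, the factor $\alpha/(1-\alpha^2)$ is proved optimal for one step, but not as an asymptotic rate. On the interval with its usual metric, the negative results need $\sum h_n\leq1/200$, so they do not cover slowly decreasing radii. Finally, the models $\mathcal M(\delta)$ have countably many actions, and the threshold for finite action sets is not determined.
\end{remark}

\end{document}
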